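# The Facets of the Partial Transversal Polytope from One Exchange Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial transversal polytope encodes which courses can be given distinct eligible rooms in the same period. Assuming that each course has an eligible room, Lach and Lübbecke characterized its facets by means of Edmonds' theorem on polymatroids. We prove this characterization from first principles, including the completeness of the list of facets. The proof consists of one lemma on moving courses between rooms and three short paragraphs. It needs no matroid theory, submodularity, greedy algorithm, or linear programming duality, and it does not assume Hall's Theorem. We also give a counterexample to the linear bound on the number of atomic defining sets stated in Lach and Lübbecke's preprint.

**Keywords:** partial transversal polytope; facets; Hall's conditions; university course timetabling

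## 1 Introduction

A timetable can be built in two stages: first choose a period for every lecture, then distribute the rooms. The first stage must then put together only courses which can be given distinct rooms. Hall's conditions express this requirement by linear inequalities, but many of them may be redundant. For an integer program, one would like to know exactly which are needed.

Lach and Lübbecke [7, Thm. 2] answered this question. If every course has an eligible room, the facets other than non-negativity correspond to what they call *defining sets* of courses. Their proof translates this notion into the hypotheses of Edmonds' theorem on the facets of polymatroids, and that theorem does the work. In this paper we give a direct argument.

### 1.1 Our Contribution

We isolate one property of room assignments. If an assignment accommodates fewer courses of a set $U$ than Hall's conditions allow, then one more course of $U$ can be admitted at the expense of at most one course *outside* $U$ (Lemma 1). Admitting such a course changes a linear function by one coefficient, or by the difference of two. This shows both that defining sets induce facets and that no facet is missing (Theorem 2). We use nothing else except elementary facts about faces of polytopes.

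The linear description of the polytope and the strengthened Hall conditions of [7] follow at once. A further statement, the bound on the number of atomic defining sets [7, Thm. 5], turns out to be false. We give a counterexample in Section 4. All numbered references to [7] are to the preprint of November 15, 2007.

### 1.2 Related Work

The general facet theorem is due to Edmonds, see Schrijver [11, Ch. 40 and Thm. 44.4]. The shortest earlier route we know from a bipartite graph to Theorem 2 has four stages.

1. The deficiency formula of Kőnig and Ore [9] gives the size of a largest partial transversal in a set.
2. Partial transversals form a matroid (Edmonds and Fulkerson [4]).
3. The analysis of the greedy algorithm yields a linear description of the polytope (Edmonds [2, 3]).
4. A separate argument identifies the irredundant inequalities. It either compares the faces of two inseparable flats [11], or shows by exchanges that the equation of a face is unique. For the latter method see Pulleyblank [10] and its adaptation by Chaourar [1, Thm. 2.4].

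Our Lemma 1 takes about as much work as the first stage alone. The second stage disappears, and the third shrinks to a few lines. In the fourth we use one arbitrary largest partial transversal, so we never construct a basis adapted to a subset.

The individual techniques are classical. Lemma 1 adapts the alternating path search behind the theorems of Kőnig and Hall. Showing completeness by placing an arbitrary facet in a known face is Lovász's method for the matching polytope [8]. Our sufficiency argument is closest to the exchange argument in [1, 10], and the fact that a single basis reveals the connectivity of a matroid is found in Krogdahl [6]. The saving comes from stating the outcome of the search in a form which serves all these purposes at once.

## 2 Room Assignments and Exchanges

Let $G=(\mathcal C\cup\mathcal R,E)$ be a finite bipartite graph which joins each course in $\mathcal C\ne\emptyset$ to its eligible rooms in $\mathcal R$. We write $\Gamma(X)$ for the set of rooms adjacent to $X\subseteq\mathcal C$. As in [7], we assume throughout that every course has an eligible room. A *partial transversal* is a set $I\subseteq\mathcal C$ whose courses can be assigned distinct eligible rooms. We abbreviate $I\cup\{c\}$ by $I+c$, and $I\setminus\{d\}$ by $I-d$.

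For $U\subseteq\mathcal C$ put

$$
\operatorname{def}(U):=\max_{X\subseteq U}\bigl(|X|-|\Gamma(X)|\bigr),\qquad f(U):=|U|-\operatorname{def}(U).
$$

**Lemma 1 (Exchange)** *Let $I$ be a partial transversal and $U\subseteq\mathcal C$. Then $|I\cap U|\le f(U)$. If the inequality is strict, there is a $c\in U\setminus I$ such that $I+c$ is a partial transversal, or $I+c-d$ is a partial transversal for some $d\in I\setminus U$.*

**Proof:** At most $|\Gamma(X)|$ courses of any $X\subseteq U$ belong to $I$. Hence $|U\setminus I|\ge\operatorname{def}(U)$, which is the claimed inequality.

Assume that it is strict, and fix a room assignment for $I$. Write $c\to d$ if $d\in I$ occupies a room eligible for $c$. Let $X$ consist of $U\setminus I$ and all courses reachable from it along arrows. If $X\subseteq U$ and all rooms in $\Gamma(X)$ are occupied, then their occupants lie in $X\cap I$, and

$$
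\operatorname{def}(U)\ \ge\ |X|-|\Gamma(X)|\ \ge\ |X\setminus I|\ =\ |U\setminus I|,
$$

contrary to our assumption.

So there is a path $c_0\to\dots\to c_m$, with $m\ge0$ and $c_0\in U\setminus I$, such that $c_m$ has a free eligible room or lies outside $U$. For each $j<m$ give $c_j$ the room of $c_{j+1}$. In the first case, give $c_m$ the free room; this accommodates $I+c_0$. In the second case, drop $c_m$; this accommodates $I+c_0-c_m$. □

## 3 The Partial Transversal Polytope

We identify sets of courses with their incidence vectors and write $x(U):=\sum_{c\in U}x_c$. The *partial transversal polytope* $P\subseteq\mathbb R^{\mathcal C}$ is the convex hull of all partial transversals. Each face is the convex hull of the partial transversals in it.

Since $P$ contains $0$ and all unit vectors, it is full dimensional, and each inequality $x_c\ge0$ induces a facet. By full dimensionality, a face is a facet if and only if it lies in exactly one hyperplane. By Lemma 1, the inequality $x(U)\le f(U)$ is valid for $P$. We denote its face by

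$$
F_U:=\{x\in P: x(U)=f(U)\}.
$$

**Definition (Defining set)** A nonempty set $U\subseteq\mathcal C$ is *defining* if

$$
f(U)<f(U+c)\quad\text{for all }c\in\mathcal C\setminus U, \tag{1}
$$

$$
f(U)<f(U_1)+f(U_2)\quad\text{for all partitions of }U\text{ into nonempty sets }U_1,U_2. \tag{2}
$$

These are the defining $\mathcal C$-sets of [7]. There, (2) is written as $\operatorname{def}(U)>\operatorname{def}(U_1)+\operatorname{def}(U_2)$ for disjoint $U_1,U_2\subseteq U$, which are understood to be nonempty. Since $\operatorname{def}$ is nondecreasing, it makes no difference to consider only partitions.

**Theorem 2 (Facets)** *Let every course have an eligible room. For nonempty $U\subseteq\mathcal C$, the inequality $x(U)\le f(U)$ induces a facet of $P$ if and only if $U$ is defining. The only other facets are those induced by $x_c\ge0$, $c\in\mathcal C$.*

**Proof:** *Necessity.* If (1) fails for $c$, then every $x\in F_U$ satisfies $f(U)+x_c=x(U+c)\le f(U)$, so $x_c=0$. If (2) fails for $U_1,U_2$, then every $x\in F_U$ satisfies $x(U_1)+x(U_2)\ge f(U_1)+f(U_2)$, so $x(U_1)=f(U_1)$. In both cases $F_U$ lies in a second hyperplane and is not a facet.

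*Sufficiency.* Let $U$ be defining, and let $I$ be a largest partial transversal contained in $U$. Then $|I|=f(U)$ by Lemma 1, so $I\in F_U$. Given a hyperplane $a^\top x=b$ containing $F_U$, it suffices to show that $a$ is zero outside $U$ and constant on $U$.

- Let $c\notin U$. By (1), we have $|I|<f(U+c)$. Lemma 1, applied to $U+c$, adds a course to $I$ and removes none, since $I\subseteq U+c$. By the choice of $I$, the added course is $c$. Thus $I$ and $I+c$ both lie in $F_U$, and $a_c=0$.
- Suppose that $a$ is not constant on $U$. Let $U_1$ consist of the courses of $U$ on which $a$ takes one particular value, and let $U_2$ be the rest. By (2), we have $|I\cap U_i|<f(U_i)$ for some $i$. Since no course of $U$ can be added to $I$, Lemma 1 yields a partial transversal $I+c-d$ with $c\in U_i\setminus I$ and $d\in I\setminus U_i$. It lies in $F_U$, so $a_c=a_d$. But exactly one of $c,d$ is in $U_1$, a contradiction.

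*Completeness.* Let $a^\top x\le b$ induce a facet $F$. If some $a_c<0$, then no partial transversal in $F$ contains $c$, since dropping $c$ would increase $a^\top x$. So $F$ is the facet $x_c=0$. Otherwise the largest coefficient of $a$ is positive; let $U$ be the set of courses attaining it. Either operation of Lemma 1 would increase $a^\top x$, so every partial transversal $I\in F$ has $|I\cap U|=f(U)$. Hence $F\subseteq F_U\ne P$, and $F=F_U$. □

## 4 Consequences

We first recover the description by Hall inequalities [7, Lemma 1], in a form which includes [7, Cor. 3].

**Corollary 3 (Hall's conditions for defining sets)** *Let every course have an eligible room. Then $P$ is described by $0\le x\le1$ and*

$$
x(D)\le|\Gamma(D)|\quad\text{for all defining sets }D\text{ with }|D|\ge2 .
$$

*In particular, $A\subseteq\mathcal C$ is a partial transversal if and only if $|A\cap D|\le|\Gamma(D)|$ for all these $D$.*

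**Proof:** Let $D$ be defining with $|D|\ge2$. By (2), $\operatorname{def}(D)>\operatorname{def}(D-c)$ for every $c\in D$. So the maximum in $\operatorname{def}(D)$ is attained by $D$ itself, that is, $f(D)=|\Gamma(D)|$. Also $f(\{c\})=1$ for every course $c$. The listed inequalities are therefore valid, and by Theorem 2 they include all facets. The last claim holds because a $0/1$ vector in the convex hull of some $0/1$ vectors is one of them. □

Lach and Lübbecke also consider a subfamily of the defining sets, intended to generate all others.

**Definition (Atomic defining set)** A defining set $A$ with $|A|>1$ is *atomic* if there are no defining sets $U_1,U_2\subsetneq A$ with $\Gamma(U_1)\cup\Gamma(U_2)=\Gamma(A)$ and $\Gamma(U_1)\cap\Gamma(U_2)\neq\emptyset$.

The inclusions in [7] have to be read as proper, since otherwise $U_1=U_2=A$ would exclude every set. Theorem 5 of [7] states that there are at most $\operatorname{def}(\mathcal C)$ atomic defining sets. In fact, there is no polynomial bound.

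**Proposition 4 (Many atomic defining sets)** *For every $k\ge2$ there is a bipartite graph with $4k+1$ courses, $3k$ rooms, and $\operatorname{def}(\mathcal C)=k+1$ which has at least $2^k$ atomic defining sets.*

**Proof:** Take rooms $v_i,p_i,q_i$ for $i\in\mathbb Z/k\mathbb Z$. Form an auxiliary graph on the rooms by joining both $p_i$ and $q_i$ to both $v_i$ and $v_{i+1}$. Each of its $4k$ edges is a course, whose eligible rooms are its two ends. One further course $z$ has only the eligible room $v_0$.

Choosing one of $p_i,q_i$ for each $i$ determines a cycle of length $2k$. Let $A$ consist of $z$ and the edges of this cycle. This gives $2^k$ distinct sets, and we show that each is atomic.

The set $A-z$ is a partial transversal: orient the cycle and assign each edge its head. So is $A-e$ for every cycle edge $e$: assign $v_0$ to $z$, and assign each edge of the remaining path its end farther from $v_0$ along that path. Thus all proper subsets of $A$ have deficiency $0$. As $|A|=2k+1$ and $|\Gamma(A)|=2k$, we have $\operatorname{def}(A)=1$ and $f(A)=2k$, and (2) holds. Every course $c\notin A$ has an eligible room off the cycle. Hence $A-z+c$ is a partial transversal of size $2k+1$, and (1) holds.

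A proper subset of $A$ with at least two courses has deficiency $0$ and violates (2). So all defining proper subsets of $A$ are singletons. Two of these with a common eligible room cover at most $3<2k$ rooms. Therefore $A$ is atomic.

Finally, $\operatorname{def}(\mathcal C)\ge|\mathcal C|-|\mathcal R|=k+1$. Adding to $A-z$ one edge at each unchosen room gives a partial transversal of size $3k$, so equality holds by Lemma 1. □

The argument for the bound in [7] uses an inclusion-exclusion inequality for supermodular functions [7, Lemma 8], which fails already for three sets. Take three courses sharing a single room, and consider the three pairs of courses. Their union has deficiency $2$, while the asserted lower bound is $3$. The facet characterization does not depend on that lemma.

## 5 Discussion

The proof of Theorem 2 uses only Lemma 1 and the facts that partial transversals include all singletons and are closed under taking subsets. Lemma 1 holds in every matroid, with $f$ the rank function. Indeed, extend $I\cap U$ to a larger independent set by some $c\in U$. If $I+c$ is dependent, its unique circuit contains an element $d\notin U$, which can be dropped. The same three paragraphs thus prove Edmonds' facet theorem for loopless matroids; for the wider theory of such polyhedra see [2, 5, 11].

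For timetabling, Corollary 3 confirms that the defining sets supply all room constraints needed in the first stage. Proposition 4 shows that a procedure which begins by listing all atomic defining sets takes exponential time in the worst case, even if no course has more than two eligible rooms.
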